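\documentclass[10pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[authoryear]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{fullpage}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eqd}{\overset{d}{=}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\title{Complete Identifiability of Heavy Tailed\\ Homogeneous Structural Causal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

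\maketitle

\begin{abstract}
We study acyclic structural causal models with homogeneous structural functions and regularly varying noise. For nonnegative models in which every large parent forces a large child, extremes are known to reveal the ancestral order. We prove that one observational distribution identifies the entire model: every noise law, and every structural function on the support of the data. The structural functions may be signed, nonsmooth and non-invertible, and an edge need not transmit extremes. The noise may be one-sided or two-sided, with unrelated tail indices. No faithfulness or genericity condition is imposed, and the class has no exceptional members. With two-sided noise, the minimal graph and all interventional and counterfactual distributions are therefore identified. We also show that no method based on extremes alone can achieve this.
\end{abstract}

\section{Introduction}

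A structural causal model (SCM) is in general not determined by the distribution it generates. A central task of causal discovery is to find natural classes of models in which it is. The standard classes prescribe how the noise enters each equation: linear non-Gaussian models \citep{shimizu}, additive noise models \citep{hoyer,peters}, post-nonlinear models \citep{zhang}, location-scale models \citep{immer} and max-linear models \citep{gk,gkl}. The additive, post-nonlinear and location-scale classes all contain exceptional models whose causal direction can be reversed.

Heavy tails give another source of asymmetry. \citet{gnecco} introduced the causal tail coefficient and showed that it identifies ancestral relations in linear models. \citet{bucher} develop inference for it in linear and max-linear models. \citet{leimenstoll} allow unequal tail indices, and find that the coefficient loses the direction when the cause has the heavier tail. \citet{li} recover graphs from tail asymmetry under conditions on the transmission of extremes. Our starting point is the \emph{Heavy-Tailed Homogeneous Structural Causal Model} (HT-HSCM) of \citet{routhbai}, which replaces a prescribed functional form by homogeneity. For nonnegative structural functions that vanish only at the origin, they identify the ancestral order and the standardized responses to single shocks, and they raise the question of two-sided extremes. \citet{routh} estimates the responses and the order consistently. These two papers recover finitely many numbers attached to a nonparametric model. They do not recover its direct edges or its structural functions.

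In this paper we show that homogeneity and heavy tails identify the model itself (Theorem~\ref{Thm:main}). We work with structural functions that are nondecreasing in their own noise, under regularity conditions given in Section~\ref{Sec:model}. We drop nonnegativity, the requirement that a large parent produce a large child, and the common noise law. The class contains signed linear, max-linear and $\ell_p$ models, thresholds, inhibition, and parents that only amplify the noise of a child, in any combination. Its distributions need not have densities. Proposition~\ref{Pro:tails} gives two models in the class that orient an edge in opposite ways and whose laws agree outside a bounded set. Thus the theorem is out of reach of every tail coefficient.

Several earlier ideas enter the argument. \citet{matzkin} used monotonicity in the noise together with homogeneity to identify a single structural function when the direction is known; see \citet{nasr} for counterfactuals on a known graph. Our problem is that the order is unknown. We remove sinks one at a time, as in \citet{peters}, which leads to a question on compatible conditional distributions in the sense of \citet{arnold}. One case uses the beta--gamma independence studied by \citet{lukacs} and \citet{james}. For purely linear and purely max-linear models, identifiability within those classes is due to \citet{shimizu} and \citet{gkl}, under weaker assumptions on the noise.

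\section{Preliminaries}

We first fix notation for graphs and recall the facts on regular variation that are used later.

\subsection{Graph notions}

Throughout, $\mathcal D$ is a directed acyclic graph (DAG) on $V=\{1,\dots,d\}$, and $pa(j)$ is the set of parents of $j$. A \emph{sink} is a node without children. A \emph{topological order} lists each node after its parents. For $x\in\R^V$ and $A\subset V$ we write $x_A=(x_j)_{j\in A}$ and $x_{-j}=x_{V\setminus\{j\}}$. The norm $\|\cdot\|$ is the $\ell_1$ norm, and $x^+=\max(x,0)$ coordinatewise.

\subsection{Regularly varying densities}

We write $p\in RV_\rho$ if $p(cx)/p(x)\to c^\rho$ as $x\to\infty$ for each $c>0$. The convergence is then locally uniform in $c$. If a density is in $RV_{-\alpha-1}$ with $\alpha>0$, its upper tail is in $RV_{-\alpha}$. See \citet[Chapter 1]{bgt} for both facts.

\begin{definition}\label{Def:noise}
A \emph{noise law} is a probability measure whose support $I$ is $[0,\infty)$ (one-sided) or $\R$ (two-sided), with a density $p$ that is positive and continuous on $I\setminus\{0\}$ and belongs to $RV_{-\alpha-1}$ for some $\alpha>0$. In the two-sided case we also require that $p(-\,\cdot)\in RV_{-\alpha^--1}$ for some $\alpha^->0$, and that $p(0+)$ and $p(0-)$ exist in $(0,\infty)$.
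\end{definition}

Fr\'echet, Lomax, Burr and inverse gamma laws are one-sided examples. Student's $t$ laws, with any location, are two-sided examples.

\section{Signed Heavy Tailed Homogeneous Structural Causal Models}\label{Sec:model}

\subsection{Definitions}

\begin{definition}\label{Def:mech}
Let $I$ be $[0,\infty)$ or $\R$, and let $m\ge0$. A \emph{structural function} is a continuous map $f:\R^m\times I\to\R$ with the following properties.
\begin{enumerate}
\item \textbf{Homogeneity:} $f(cx,ce)=cf(x,e)$ for all $c>0$.
\item \textbf{Normalization:} $f(0,e)=e$.
\item \textbf{Monotonicity in the noise:} each $f(x,\cdot)$ is nondecreasing and locally absolutely continuous.
\item \textbf{No oscillation at infinity:} $\lim_{r\to\infty}f(x+rw,e)$ exists in $[-\infty,\infty]$ for all $x\in\R^m$, $w\in[0,\infty)^m$ and $e\in I$.
\end{enumerate}
\end{definition}

\begin{remark}\label{Rem:mild}
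If $ef(0,e)>0$ for $e\ne0$, Property 2 can be arranged by rescaling the noise on each half-line. Property 4 is automatic in every direction $w$ with $f(w,0)\neq0$. Absolute continuity and Property 4 hold for every continuous $f$ that is monotone in $e$ and is given by a finite formula in arithmetic operations, real powers, maxima and minima. Indeed, the restrictions of such a function to lines are piecewise $C^1$ and monotone, with finitely many pieces \citep{vdd}.
\end{remark}

\begin{definition}\label{Def:model}
A \emph{signed HT-HSCM} on a DAG $\mathcal D$ consists of the assignments
\begin{equation}\label{eq:scm}
X_j=f_j(\bX_{pa(j)},\varepsilon_j),\qquad j\in V,
\end{equation}
where the $\varepsilon_j$ are independent, $\varepsilon_j$ has a noise law $\mu_j$ with support $I_j$, and $f_j:\R^{pa(j)}\times I_j\to\R$ is a structural function.
\end{definition}

We often write $f_j(x,e)$ for $f_j(x_{pa(j)},e)$; unused arguments do not affect Definition~\ref{Def:mech}. Solving \eqref{eq:scm} gives $\bX=F(\boldsymbol\varepsilon)$ for a continuous homogeneous map $F:\prod_jI_j\to\R^d$, the \emph{response map}. Its values at the coordinate vectors are the ancestral impulse-responses of \citet{routhbai}. Properties 1 and 2 and continuity give
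\begin{equation}\label{eq:linear}
f(x,e)/e\to1\quad\text{as }|e|\to\infty\text{ in }I,\text{ locally uniformly in }x.
\end{equation}
Hence the range of $F$, which is also the support of $\bX$, is the closed cone
\begin{equation}\label{eq:support}
\cS=\{x\in\R^d:\ x_j\ge f_j(x,0)\text{ for every $j$ with one-sided noise}\}.
\end{equation}

\subsection{Examples}

Different nodes may use different types from the following list.

\begin{enumerate}
\item \textbf{Nonnegative aggregation.} Take one-sided noise and a linear, max-linear or $\ell_p$ equation, such as $X_j=\bigvee_h c_{hj}X_h\vee\varepsilon_j$. More generally, take any structural function of \citet{routh} that is locally absolutely continuous in the noise. It extends from the orthant as $f(x^+,e)$, and Property 4 holds by Remark~\ref{Rem:mild}.

\item \textbf{Signed models.} Take $X_j=\sum_hc_{hj}X_h+\varepsilon_j$ with real coefficients, allowing paths to cancel. One may also take any ReLU network without bias terms that is nondecreasing in the noise and normalized.

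\item \textbf{Joint triggers and inhibition.} With one-sided noise, take $X_3=\varepsilon_3\vee(X_1\wedge X_2)$ or $X_3=\varepsilon_3\vee(X_1-X_2)$. In the first equation, neither parent alone transmits an extreme.

\item \textbf{Noise amplification.} Take $X_2=\varepsilon_2+\sgn(\varepsilon_2)\,(|X_1|\wedge|\varepsilon_2|)$. Here $f_2(x,0)=0$ for all $x$, so the edge acts only through an interaction with the noise.
\end{enumerate}

\section{Identifiability}

Our main result is the following.

\begin{theorem}\label{Thm:main}
Suppose that two signed HT-HSCMs $(\mathcal D,(f_j),(\mu_j))$ and $(\mathcal D',(f'_j),(\mu'_j))$ on $V$ generate the same distribution, with support $\cS$. Then for every $j\in V$,
\[
\mu_j=\mu_j'\qquad\text{and}\qquad f_j(x_{pa(j)},e)=f'_j(x_{pa'(j)},e)\quad\text{for all }x\in\cS,\ e\in I_j.
\]
In particular, the two models have the same response map.
\end{theorem}

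The proof rests on a description of sinks that refers only to the distribution.

\begin{definition}
Let $\bW$ be a random vector. An index $j$ is \emph{terminal} for $\bW$, with structural function $f$ and noise law $\mu$, if for almost every $w$ the conditional law of $W_j$ given $\bW_{-j}=w$ is that of $f(w,\varepsilon)$, $\varepsilon\sim\mu$. We call $\bW$ \emph{scale-regular} if the laws of $t\bW$, $t>0$, all have the same null sets.
\end{definition}

A sink of a signed HT-HSCM is terminal. Every subvector of $\bX$ is scale-regular, because $t\bX=F(t\boldsymbol\varepsilon)$ and $\boldsymbol\varepsilon$ is scale-regular. The next lemma is a version of the quantile argument of \citet{matzkin}.

\begin{lemma}\label{Lem:unique}
If $j$ is terminal for a scale-regular $\bW$, then the law of $\bW$ determines $\mu$, and it determines $f$ on $\supp(\bW_{-j})\times I$.
\end{lemma}

\begin{proof}
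The law of $f(w,\varepsilon)$ is weakly continuous in $w$, so it is determined at every point of $\supp(\bW_{-j})$. This support is a closed cone and contains $0$, where the law is $\mu$. Finally, a continuous nondecreasing function on $I$ is determined by the image of $\mu$ under it.
\end{proof}

The main work is to show that two terminal variables cannot depend on each other.

\begin{proposition}\label{Pro:key}
Let $\bW=(Z,X,Y)$ be scale-regular, where $X,Y$ are real and $Z$ is a possibly empty vector. Suppose that $Y$ is terminal with structural function $f(z,x,e)$ and that $X$ is terminal with structural function $k(z,y,e)$. Then there are structural functions $\tilde f$ and $\tilde k$ such that
\[
f(z,x,\cdot)=\tilde f(z,\cdot),\qquad k(z,y,\cdot)=\tilde k(z,\cdot)\qquad\text{for all }(z,x,y)\in\supp\bW.
\]
In particular, $X$ and $Y$ are conditionally independent given $Z$.
\end{proposition}

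The proof is in the Supplementary Material. In outline, moving $Z$ along a ray has the same effect as rescaling both noises, so the two conditional laws must be compatible at every noise scale. A single large jump of one noise then reveals the conditional margin of the other variable. What remains is a functional equation, which we show forces independence.

\begin{lemma}\label{Lem:delete}
Let $\bX$ follow a signed HT-HSCM, and let $i$ be terminal for $\bX$ with structural function $k$ and noise law $\nu$. Then $\nu=\mu_i$, and $k=f_i$ on $\cS\times I_i$. Moreover, $\bX_{-i}$ follows a signed HT-HSCM on $V\setminus\{i\}$ with noise laws $\mu_j$ and with structural functions that agree with $f_j$ on $\cS\times I_j$.
\end{lemma}

\begin{proof}
Label the nodes in a topological order. We claim that for $j=d,d-1,\dots,i$, the index $i$ is terminal for $(X_1,\dots,X_j)$, with noise law $\nu$ and a structural function that agrees with $k$ on $\cS$. This holds for $j=d$. Suppose it holds for some $j>i$. The index $j$ is also terminal for $(X_1,\dots,X_j)$, so Proposition~\ref{Pro:key} applies with $X=X_i$ and $Y=X_j$. The function $\tilde k$ gives the claim for $j-1$. The proposition also gives a structural function $\tilde f_j$, whose parent arguments are $x_h$ with $h<j$ and $h\neq i$, that agrees with $f_j$ on $\cS$.

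For $j=i$, Lemma~\ref{Lem:unique} gives the first assertion. The functions $f_j$ for $j<i$ and $\tilde f_j$ for $j>i$ form the required model for $\bX_{-i}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:main}]
We use induction on $d$. For $d=1$ we have $X_1=\varepsilon_1$. For $d>1$, let $i$ be a sink of $\mathcal D'$. It is terminal with $(f_i',\mu_i')$. Lemma~\ref{Lem:delete}, applied to the first model, proves the assertion for $i$ and supplies a model for $\bX_{-i}$. Deleting $i$ from the second model supplies another. The induction hypothesis proves the assertion for all $j\ne i$. Lastly, $x=F(e)$ lies in $\cS$ and so also solves $x_j=f_j'(x,e_j)$, $j\in V$. Thus $F'(e)=F(e)$.
\end{proof}

One can always add unused edges to a DAG, so the graph to be identified is a minimal one. Say that $A\subset V$ \emph{suffices for $j$} if $f_j(x,\cdot)=f_j(x',\cdot)$ whenever $x,x'\in\cS$ and $x_A=x_A'$. By Theorem~\ref{Thm:main}, this is a property of the law of $\bX$.

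\begin{corollary}\label{Cor:dag}
Consider a signed HT-HSCM.
\begin{enumerate}
\item[(a)] Suppose that $f_j(\cdot,0)$ is coordinatewise nondecreasing at every node with one-sided noise. Then each $j$ has a unique smallest sufficient set $pa^*(j)$. These sets form a DAG that is determined by the law of $\bX$ and is contained in the DAG of every signed HT-HSCM with that law.
\item[(b)] If all noises are two-sided, then (a) applies, and the law of $\bX$ determines all interventional and counterfactual distributions.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The parent set in any representation suffices. It is therefore enough to show that $A\cap B$ suffices when $A$ and $B$ do. Let $x,x'\in\cS$ agree on $A\cap B$. Lower the coordinates of $x$ to those of $x\wedge x'$, one at a time in topological order. Each intermediate point $w$ satisfies \eqref{eq:support}. Indeed, at a one-sided node $h$ already treated,
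\[
w_h\ge f_h(x,0)\wedge f_h(x',0)\ge f_h(x\wedge x',0)=f_h(w,0),
\]
and at one not yet treated, $w_h=x_h\ge f_h(x,0)\ge f_h(w,0)$. Each step changes at most one coordinate, which lies outside $A$ or outside $B$. Hence $f_j(x,\cdot)=f_j(x\wedge x',\cdot)$, and the same holds for $x'$.

(b) Here $\cS=\R^d$, so the noise laws and the structural functions are determined everywhere.
\end{proof}

The proof of Theorem~\ref{Thm:main} uses the distribution at all scales. This cannot be avoided.

\begin{proposition}\label{Pro:tails}
There are two signed HT-HSCMs with the same i.i.d.\ one-sided noise and with minimal DAGs $1\to2\leftarrow3$ and $2\to1\leftarrow3$, whose laws agree outside $[0,2]^3$. If the noise is replaced by the Pareto law with density $x^{-2}$ on $[1,\infty)$, the two laws agree everywhere.
\end{proposition}

\begin{proof}
Take the noise density $\frac12\min(1,x^{-2})$ on $(0,\infty)$. Put $X_1=\varepsilon_1$, $X_3=\varepsilon_3$ and $X_2=f(X_3,X_1,\varepsilon_2)$. Here $f(z,x,e)=e$, unless $z>0$ and $x,e\in[z,2z]$. In that case, with $s(x)=2-2z/x$ and $w(s)=\frac12\sin(2\pi s)$, let $y=f(z,x,e)\in[z,2z]$ solve
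\[
s(y)+w(s(x))\int_0^{s(y)}w(r)\,dr=s(e).
\]
Since $|w|\le1/2$ and $\int_0^1w=0$, this defines an increasing diffeomorphism $e\mapsto y$ of $[z,2z]$. We have $y=e$ on the boundary of $[z,2z]^2$, and $|f-e|\le z^+$ everywhere. So $f$ is continuous and has Properties 1--3. Along each nonconstant half-line in Property 4 it eventually equals $e$.

Given $X_3=z$, the pair $(X_1,X_2)$ has the symmetric product density outside $[z,2z]^2$. If $z\ge1$, then conditionally on lying in this square, $(s(X_1),s(X_2))$ has the symmetric density $1+w(s_1)w(s_2)$. Exchanging the labels $1$ and $2$ thus gives a second model whose law can differ only where $z<1$ and $x_1,x_2\le2z$. Under the Pareto law, $X_3\ge1$ almost surely.
\end{proof}

\begin{remark}
The Pareto example shows that the support condition in Definition~\ref{Def:noise} cannot be removed. The tail condition cannot be removed, because of linear Gaussian models. Continuity cannot be removed either. For i.i.d.\ one-sided noise, let $X_1=\varepsilon_1$, and let $X_2=X_1$ if $X_1/2\le\varepsilon_2\le2X_1$ and $X_2=\varepsilon_2$ otherwise. This equation is homogeneous, normalized and monotone in the noise, but $(X_1,X_2)$ is exchangeable.
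\end{remark}

\section{Recovering the model from its distribution}

Assume now that the law of $\bX$ is given. Algorithm~\ref{alg} reconstructs the model at the population level. It follows the sink-removal scheme of \citet{peters}, with terminal indices in place of independent additive residuals.

\begin{algorithm}[h]
\caption{Find the noise laws and structural functions from the law of $\bX$}
\label{alg}
\begin{algorithmic}[1]
\State $A\gets V$
\While{$A\ne\emptyset$}
\State choose any $i\in A$ that is terminal for $\bX_A$, and set $A\gets A\setminus\{i\}$
\State $\kappa_i(w,\cdot)\gets$ the weakly continuous version, on $\supp\bX_A$, of the law of $X_i$ given $\bX_A=w$
\State $\hat\mu_i\gets\kappa_i(0,\cdot)$
\State $\hat f_i(w,e)\gets$ the quantile of $\kappa_i(w,\cdot)$ at level $\hat\mu_i((-\infty,e])$, extended continuously to level $0$
\EndWhile
\end{algorithmic}
\end{algorithm}

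\begin{proposition}
Whatever choices are made in line 3, Algorithm~\ref{alg} runs to completion and returns $\hat\mu_i=\mu_i$ and $\hat f_i=f_i$ on $\cS\times I_i$ for every $i$.
\end{proposition}

\begin{proof}
By Lemma~\ref{Lem:delete} and induction, at each stage $\bX_A$ follows a signed HT-HSCM with the original noise laws and with the original structural functions on $\cS$. Its DAG has a sink, so a terminal index exists. For any terminal index, lines 4--6 compute its noise law and structural function, as in Lemma~\ref{Lem:unique}. By Lemma~\ref{Lem:delete}, these are $\mu_i$ and $f_i$.
\end{proof}

\section{Conclusion}

Homogeneity was brought into heavy-tailed causal models to describe how a single shock propagates. We have shown that it determines much more. Within the class of Definition~\ref{Def:model}, the observational law fixes the noise laws and the whole response map, with no exceptional models. This includes two-sided extremes, unequal tail indices, singular distributions and edges that the tails cannot orient.

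Several questions remain. Our results concern the population law and assume that all nodes are observed. We do not treat structural functions that are non-monotone in their own noise, which \citet{routhbai} allow for the purpose of finding the ancestral order. We also do not know whether absolute continuity and Property 4 are necessary. Finally, Proposition~\ref{Pro:tails} indicates that an estimator of the full graph will have to use moderate observations as well as extreme ones.

\newpage

\section*{Supplementary Material}

This supplement proves Proposition~\ref{Pro:key} through a sequence of lemmas. Let $\varepsilon$ be the noise of $Y$, with density $p$, distribution function $G$ and upper tail index $\alpha$. Let $\eta$ be the noise of $X$, with density $q$, distribution function $K$ and upper tail index $\alpha'$. The hypotheses are symmetric in $X$ and $Y$.

For almost every $z$ under the law of $Z$, the conditional law of $(X,Y)$ given $Z=z$ has both prescribed conditionals. By scale-regularity, for almost every $z$ the same holds at $tz$ for all rational $t>0$. Fix such a $z$ until the final proof, and abbreviate $f(x,e)=f(z,x,e)$ and $k(y,e)=k(z,y,e)$. Let $P_t$ be the conditional law of $(X,Y)/t$ given $Z=tz$. By homogeneity, a pair $(X,Y)$ with law $P_t$ satisfies
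\begin{equation}\label{eq:slice}
(X,Y)\eqd\bigl(X,f(X,\varepsilon/t)\bigr)\eqd\bigl(k(Y,\eta/t),Y\bigr),
\end{equation}
with $\varepsilon$ independent of $X$ and $\eta$ independent of $Y$. Our aim is to show that $P_1$ is a product measure. We first find the margins of $P_t$.

\begin{lemma}\label{Lem:margins}
We have $f(0,1,0)=k(0,1,0)=0$. The limits
\[
a(e)=\lim_{y\to\infty}k(y,e),\qquad b(e)=\lim_{x\to\infty}f(x,e)
\]
are finite, continuous, nondecreasing and unbounded above on the interiors of the respective noise supports. Under $P_t$ we have $X\eqd a(\eta/t)$ and $Y\eqd b(\varepsilon/t)$. Moreover, $P_1(X>T)\sim\PP(\eta>T)$ as $T\to\infty$.
\end{lemma}

\begin{proof}
Fix $t$ and put $\pi(T)=\PP(\varepsilon/t>T)$. Use the representation $Y=f(X,\varepsilon/t)$. By \eqref{eq:linear} and regular variation,
\begin{equation}\label{eq:jump}
P_t(Y>T,\ X\in B)/\pi(T)\to P_t(X\in B)\qquad\text{for bounded Borel sets }B.
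\end{equation}
Let $\zeta\in(0,1)$. Since $f(0,0,1-\zeta)<1$, there is $\delta(\zeta)>0$ such that $f(x,(1-\zeta)y)<y$ when $y$ is large and $|x|\le\delta(\zeta)y$. By monotonicity, for large $T$,
\begin{equation}\label{eq:cone}
\{Y>T,\ |X|\le\delta(\zeta)Y\}\subset\{\varepsilon/t>(1-\zeta)T\}.
\end{equation}
For $0<\delta\le\delta(1/2)$, relations \eqref{eq:jump} and \eqref{eq:cone} and the independence of $X$ and $\varepsilon$ give
\begin{align}
P_t(Y>T,\ |X|\le\delta Y/2)&\ge(1+o(1))\,\pi(T),\label{eq:inner}\\
P_t(Y>T,\ \delta Y/2\le|X|\le\delta Y)&\le P_t(|X|\ge\delta T/2)\,\pi(T/2)=o(\pi(T)).\label{eq:outer}
\end{align}

Now use the representation $X=k(Y,\eta/t)$. Put $r(e)=k(0,1,e)$, so that $k(y,ye)/y\to r(e)$ locally uniformly as $y\to\infty$. Suppose that $r(0)\ne0$. Take also $\delta<|r(0)|$, and let $\sigma=-\sgn r(0)$. By monotonicity there is $c>0$ such that, for large $y$, the inequality $|k(y,e)|\le\delta y/2$ forces $\sigma e>cy$. If $\sigma=-1$ and $\eta$ is one-sided, this contradicts \eqref{eq:inner}. Otherwise $r(\sigma e)$ moves continuously from $r(0)$ to $\sigma\infty$ as $e$ goes from $0$ to $\infty$. So $\delta/2<|r|<\delta$ on some nondegenerate compact interval $J\subset\sigma(0,\infty)$. By regular variation, $\PP(\eta/t\in yJ)\ge c'\PP(\sigma\eta/t>cy)$ for some $c'>0$ and all large $y$. Integrating over $y>T$ shows that the probability in \eqref{eq:outer} is at least $c'$ times the one in \eqref{eq:inner}, a contradiction. Hence $k(0,1,0)=0$.

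It follows that $k(y,\eta/t)/y\to0$ almost surely, so $P_t(|X|\le\delta(\zeta)Y\mid Y>T)\to1$. Then \eqref{eq:cone} gives $\limsup_T P_t(Y>T)/\pi(T)\le(1-\zeta)^{-\alpha}$ for every $\zeta$. Together with \eqref{eq:jump}, this shows that $P_t(Y>T)\sim\pi(T)$, and that the law of $X$ given $Y>T$ converges weakly to the unconditional law of $X$.

By Property 4, $a$ exists as a nondecreasing function with values in $[-\infty,\infty]$. By dominated convergence, the law of $k(Y,\eta/t)$ given $Y>T$ converges on $[-\infty,\infty]$ to that of $a(\eta/t)$. Thus $X\eqd a(\eta/t)$, and $a$ is finite in the interior of its domain. The support of $X$ is the closure of the union of the ranges of $k(y,\cdot)$ over $y\in\supp Y$. Each range is an interval unbounded above, and hence so is this support. Therefore $a$ has no jumps and is unbounded above. The remaining assertions follow by symmetry.
\end{proof}

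Put $x_0=\inf a$ and $y_0=\inf b$, which may be $-\infty$. Define
\begin{align*}
u(x)&=\sup\{e:a(e)\le x\}\quad(x>x_0), & g(x,y)&=\sup\{e:f(x,e)\le y\},\\
v(y)&=\sup\{e:b(e)\le y\}\quad(y>y_0), & h(x,y)&=\sup\{e:k(y,e)\le x\},
\end{align*}
with $\sup\emptyset=0$. Under $P_t$, the marginal distribution functions are $K(tu)$ and $G(tv)$, and the conditional ones are $G(tg)$ and $K(th)$. Let
\[
\Omega_1=\{x>x_0,\ y>\inf f(x,\cdot)\},\qquad\Omega_2=\{y>y_0,\ x>\inf k(y,\cdot)\},\qquad\Omega=\Omega_1\cap\Omega_2.
\]
The functions $u$ and $v$ are right-continuous and strictly increasing. The same holds for $g$ as a function of $y$ on $\Omega_1$, and for $h$ as a function of $x$ on $\Omega_2$. In the following lemmas, ``null'' and ``a.e.'' refer to Lebesgue measure.

\begin{lemma}\label{Lem:identity}
The sets $\Omega_1$ and $\Omega_2$ differ by a null set. For a.e.\ $(x,y)\in\Omega$, the numbers $u,v,g,h$ are nonzero and
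\begin{equation}\label{eq:identity}
\frac{q(tu)\,p(tg)}{q(th)\,p(tv)}\quad\text{does not depend on }t>0.
\end{equation}
\end{lemma}

\begin{proof}
The four numbers are nonzero a.e.\ by strict monotonicity. Fix $x$, and let $N$ be the set of $y>\inf f(x,\cdot)$ at which $\partial_yg=0$. Its image under $g(x,\cdot)$ is null. Since $f(x,g(x,y))=y$ and absolutely continuous functions map null sets to null sets, $N$ is null. So $\partial_yg>0$ a.e.\ on each vertical section of $\Omega_1$, and likewise $\partial_xh>0$ a.e.\ on each horizontal section of $\Omega_2$.

The law of $X$ under $P_1$ dominates the measure with density $x\mapsto\int q(h)\,\partial_xh\;P_1(Y\in dy)$. For $x>x_0$, the event $\inf k(Y,\cdot)<x$ has positive probability. By Fubini's theorem this density is therefore positive for a.e.\ $x>x_0$. Hence $u'>0$ a.e., and likewise $v'>0$ a.e.

The absolutely continuous part of a planar law has as its density the product of the a.e.\ derivatives of the marginal and conditional distribution functions. Indeed, the remaining mass is carried by a null set of vertical lines and by a Borel set with null vertical sections. Computing this density for $P_t$ in both orders gives
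\[
q(tu)\,p(tg)\,u'\,\partial_yg\;\mathbf 1_{\Omega_1}=q(th)\,p(tv)\,v'\,\partial_xh\;\mathbf 1_{\Omega_2}\qquad\text{a.e.},
\]
simultaneously for all rational $t>0$. This proves the claims for rational $t$, and continuity extends \eqref{eq:identity} to all $t>0$.
\end{proof}

We treat three cases: one of the noises is two-sided; both are one-sided of a special Fr\'echet form; both are one-sided and not of that form.

\begin{lemma}\label{Lem:twosided}
If $\varepsilon$ or $\eta$ is two-sided, then $P_1$ is a product measure.
\end{lemma}

\begin{proof}
By symmetry, let $\varepsilon$ be two-sided, so that $\Omega_1=(x_0,\infty)\times\R$. Put $\varphi_\pm(s)=\log p(\pm\exp s)$ and $\psi_\pm(s)=\log q(\pm\exp s)$, omitting $\psi_-$ if $\eta$ is one-sided. Let $\tau_r\varphi=\varphi(\cdot+r)$. The finite real combinations $\sum_nc_n\tau_{r_n}$ form an integral domain $\mathcal R$. It acts on the space $\mathcal M$ of continuous functions modulo constants. In $\mathcal M$, relation \eqref{eq:identity} reads
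\begin{equation}\label{eq:module}
\tau_{\log|g|}\varphi_{\sgn g}-\tau_{\log|v|}\varphi_{\sgn v}=\tau_{\log|h|}\psi_{\sgn h}-\tau_{\log|u|}\psi_{\sgn u}.
\end{equation}

We claim that no nonzero element of $\mathcal R$ annihilates $\varphi=\varphi_\pm$. Suppose that $\sum_nc_n\tau_{r_n}$ does. Locally uniformly in $r$, the difference $\varphi(s+r)-\varphi(s)$ tends to $0$ as $s\to-\infty$, and to a nonzero linear function of $r$ as $s\to\infty$. Thus for $\chi\in C_c^\infty(\R)$ the function $w=\varphi*\chi''$ tends to $0$ at $\pm\infty$. Its distributional Fourier transform is supported on the discrete set of real zeros of $\omega\mapsto\sum_nc_n\exp(i\omega r_n)$. Convolving $w$ with a Schwartz function whose transform isolates one zero $\omega$ gives a polynomial times $\exp(i\omega s)$. This convolution tends to $0$ at infinity, so it vanishes. Hence $w=0$ for all $\chi$, and $\varphi$ is affine. That contradicts its different limiting slopes, and the claim follows. The claim also holds for $\psi_\pm$ if $\eta$ is two-sided.

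Let $\mathcal K$ be the fraction field of $\mathcal R$. By the claim, $\varphi_\pm$ are nonzero in the vector space $\mathcal K\otimes_{\mathcal R}\mathcal M$, and the $\psi$'s are either all nonzero or all zero there. As $\mathcal K$ is infinite, some $\mathcal K$-linear functional is nonzero on each of these vectors that is nonzero. After clearing denominators, its values $A_\pm$ at $\varphi_\pm$ and $B_\pm$ at $\psi_\pm$ lie in $\mathcal R$. Applying it to \eqref{eq:module} gives
\begin{equation}\label{eq:ring}
\tau_{\log|g|}A_{\sgn g}-\tau_{\log|v|}A_{\sgn v}=\tau_{\log|h|}B_{\sgn h}-\tau_{\log|u|}B_{\sgn u}.
\end{equation}

Let $\Gamma\subset\R$ be the countable group generated by the shifts occurring in $A_\pm$ and $B_\pm$. The shifts in each term of \eqref{eq:ring} lie in one coset of $\Gamma$. Fix $x$ such that \eqref{eq:ring} holds for a.e.\ $y$. Since $g$ and $v$ are strictly increasing in $y$, neither $\log|g|$ nor $\log|v|$ lies in $\log|u|+\Gamma$, except for countably many $y$. If the $B$'s are nonzero, the last term can then only be cancelled by the third. So in either case the right side vanishes, and
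\[
\tau_{\log|g|}A_{\sgn g}=\tau_{\log|v|}A_{\sgn v}\qquad\text{for a.e.\ }y.
\]
If $g$ and $v$ have the same sign, this gives $g=v$. If not, it gives $g=-cv$, where $c>0$ depends only on $\sgn v$. By strict monotonicity this happens for at most two values of $y$. So $g(x,\cdot)=v$ a.e., which means that $f(x,\cdot)=b$. This holds for a.e.\ $x>x_0$, and by continuity for every $x$ in the support of $X$.
\end{proof}

From now on both noises are one-sided. Call them a \emph{Fr\'echet pair} if, for some $\rho,C,C'>0$,
\[
p(x)\propto x^{-\alpha-1}\exp(-Cx^{-\rho}),\qquad q(x)\propto x^{-\alpha'-1}\exp(-C'x^{-\rho}).
\]
For such a pair, \eqref{eq:identity} amounts to a single equation, and we use the full laws $P_t$ instead.

\begin{lemma}\label{Lem:frechet}
For a Fr\'echet pair, $P_1$ is a product measure.
\end{lemma}

\begin{proof}
By \eqref{eq:slice} and Lemma~\ref{Lem:margins}, the continuous maps
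\[
M(e_1,e_2)=\bigl(a(e_1),f(a(e_1),e_2)\bigr),\qquad\widetilde M(e_1,e_2)=\bigl(k(b(e_2),e_1),b(e_2)\bigr)
\]
both send the law of $(\eta/t,\varepsilon/t)$ to $P_t$. Introduce coordinates $r>0$ and $\beta\in(0,1)$ on $(0,\infty)^2$ by
\[
C'e_1^{-\rho}=r(1-\beta),\qquad Ce_2^{-\rho}=r\beta.
\]
Under that law, $r$ is gamma with shape $(\alpha+\alpha')/\rho$ and rate $t^{-\rho}$. It is independent of $\beta$, which has a beta law $\lambda$ not depending on $t$. For bounded continuous $\chi$, the function
\[
D(r)=\int\bigl[\chi(M(r,\beta))-\chi(\widetilde M(r,\beta))\bigr]\,\lambda(d\beta)
\]
is bounded and continuous. It integrates to zero against these gamma laws for a dense set of rates. By uniqueness of Laplace transforms, $D=0$.

Fix $r$, and write $M=(x(\beta),y(\beta))$ and $\widetilde M=(\tilde x(\beta),\tilde y(\beta))$. These two paths have the same law under $\lambda$, so their images have the same closure $\Sigma$. The function $x$ is nondecreasing and $\tilde y$ is nonincreasing. Hence, for all but countably many levels $\ell$, the set $\Sigma$ has at most one point with second coordinate $\ell$.

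Suppose that $y$ is not monotone. Then there is an interval of levels $\ell$, each attained at two points $\beta_1<\beta_2$ between which $y$ is not constant. Choosing $\ell$ outside the countable set gives $x(\beta_1)=x(\beta_2)$. So $x$ is constant on $[\beta_1,\beta_2]$. But then $y=f(x,e_2)$ is monotone on this interval and hence constant, a contradiction.

Thus $y$ is monotone. It tends to $\infty$ as $\beta\to0$ by \eqref{eq:linear}, so it is nonincreasing. Two continuous nonincreasing functions with the same law under $\lambda$ coincide. Therefore $y=\tilde y$, that is, $f(a(e_1),e_2)=b(e_2)$ for all $e_1,e_2>0$.
\end{proof}

In the last case we show that $g$ cannot exceed $v$ by a small amount. Write $\bar u,\bar v,\bar g,\bar h$ for the logarithms of $u,v,g,h$. On $Q=(x_0,\infty)\times(y_0,\infty)$ put
\[
\theta=\bar v-\bar u,\qquad\gamma=\bar g-\bar v,\qquad\gamma'=\bar h-\bar u,
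\]
where $\gamma$ and $\gamma'$ may equal $-\infty$.

\begin{lemma}\label{Lem:gap}
Suppose that the noises are one-sided and not a Fr\'echet pair. There are a null set $N$ and numbers $\delta_m>0$, $m\in\mathbb N$, such that on $Q\setminus N$:
\begin{enumerate}
\item[(a)] $\gamma>0$ if and only if $\gamma'>0$;
\item[(b)] if $\gamma>0$ and $|\theta|\le m$, then $\min(\gamma,\gamma')\ge\delta_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{Lem:identity}, $g=h=0$ a.e.\ on $Q\setminus\Omega$. So we need only consider the points of $\Omega$ at which \eqref{eq:identity} holds. Let $\varphi$ and $\psi$ be the log-densities of $\log\varepsilon$ and $\log\eta$. They are continuous on $\R$, and neither is affine. Relation \eqref{eq:identity} says that
\begin{equation}\label{eq:log}
\varphi(s+\bar g)-\varphi(s+\bar v)-\psi(s+\bar h)+\psi(s+\bar u)\quad\text{is constant in }s.
\end{equation}
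This relation is preserved when one number is subtracted from all of $\bar u,\bar v,\bar g,\bar h$.

\emph{Step 1: every solution of \eqref{eq:log} has $\sgn\gamma=\sgn\gamma'$.} By \eqref{eq:log}, the function
\[
s\mapsto\int_{\bar v}^{\bar g}\varphi(s+r)\,dr+\int_{\bar h}^{\bar u}\psi(s+r)\,dr
\]
is affine. By Jensen's inequality, the integral of a log-density over an interval of fixed positive length tends to $-\infty$ as the interval moves to either end of $\R$. If $\gamma\ge0\ge\gamma'$ and they are not both zero, the affine function thus tends to $-\infty$ at both ends, which is impossible. The case $\gamma\le0\le\gamma'$ follows by changing the sign. This proves (a).

\emph{Step 2: along solutions with $\gamma,\gamma'>0$ and bounded $\theta$, we have $\gamma\to0$ if and only if $\gamma'\to0$.} Normalize $\bar u=0$ and let $\gamma\to0$. Then \eqref{eq:log} gives $\psi(s+\gamma')-\psi(\gamma')\to\psi(s)-\psi(0)$ for each $s$. If $\gamma'\to\infty$ along a subsequence, regular variation makes $\psi$ affine. If $\gamma'$ has a finite positive limit point, we obtain a solution with $\gamma=0<\gamma'$, contrary to Step 1. The converse is symmetric.

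\emph{Step 3: if (b) fails, $\psi$ is a multiple of a translate of $\varphi$, up to an affine function.} Suppose that for some $m$ no $\delta_m$ works. By Step 2 and compactness, there is $\theta_0$ such that
\[
E_\delta=\{|\theta-\theta_0|<\delta,\ 0<\gamma<\delta,\ 0<\gamma'<\delta\}
\]
has positive measure for every $\delta>0$. Replace $\varphi$ by $\varphi(\cdot+\theta_0)$ and subtract $\theta_0$ from $\bar v$ and $\bar g$, so that $\theta_0=0$.

For $\chi\in C_c^\infty(\R)$ with $\int\chi=0$, define the smooth function $\varphi_\chi(r)=\int\varphi(s+r)\chi(s)\,ds$, and define $\psi_\chi$ likewise. Every solution of \eqref{eq:log} satisfies
\[
\varphi_\chi(\bar g)-\varphi_\chi(\bar v)=\psi_\chi(\bar h)-\psi_\chi(\bar u).
\]
Take solutions from $E_\delta$, normalized to $\bar u=0$. Divide by $\gamma+\gamma'$ and let $\delta\to0$ along a sequence with $\gamma/(\gamma+\gamma')\to\lambda\in[0,1]$. We get $\lambda\varphi_\chi'(0)=(1-\lambda)\psi_\chi'(0)$ for all such $\chi$, so $\lambda\varphi-(1-\lambda)\psi$ is affine. As neither function is affine, $\psi-c\varphi$ is affine for some $c\in(0,\infty)$. In particular $\psi_\chi-c\varphi_\chi$ is constant.

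\emph{Step 4: a contradiction.} Suppose that $\varphi'''=-\rho\varphi''$ as distributions for some real $\rho$. Then, up to an affine function, $\varphi$ is a nonzero multiple of $\exp(-\rho s)$ if $\rho\neq0$, and of $s^2$ if $\rho=0$. Regular variation forces $\rho>0$, and integrability forces a negative coefficient. By Step 3 the noises form a Fr\'echet pair, which we have excluded.

Hence $\varphi''$ and $\varphi'''$ are linearly independent, and so are the functionals $\chi\mapsto\varphi_\chi'(0)$ and $\chi\mapsto\varphi_\chi''(0)$. Choose two of the functions $\varphi_\chi$, denoted $\varphi_1$ and $\varphi_2$, with
\[
\varphi_1'(0)=1,\quad\varphi_1''(0)=0,\qquad\varphi_2'(0)=0,\quad\varphi_2''(0)=1.
\]
The chord slope $S(r,r')=(\varphi_2(r')-\varphi_2(r))/(\varphi_1(r')-\varphi_1(r))$ extends smoothly to a neighbourhood of $(0,0)$, with gradient $(1/2,1/2)$ at that point.

Choose a subset $E_\delta'\subset E_\delta$ of positive measure on which $\bar u$ varies by less than $\delta$. After subtracting one constant, $\bar u,\bar v,\bar g,\bar h$ all lie in $(-3\delta,3\delta)$ on $E_\delta'$. For small $\delta$ they satisfy
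\begin{equation}\label{eq:chords}
S(\bar v,\bar g)=S(\bar u,\bar h),\qquad\varphi_1(\bar g)-\varphi_1(\bar v)=c\bigl(\varphi_1(\bar h)-\varphi_1(\bar u)\bigr).
\end{equation}
Let $\Delta=(\Delta\bar u,\Delta\bar v,\Delta\bar g,\Delta\bar h)$ be the increment between two points of $E_\delta'$. The mean value theorem gives, with constants independent of $\delta$,
\[
\Delta\bar g+\Delta\bar v=\Delta\bar h+\Delta\bar u+O(\delta\|\Delta\|),\qquad
\Delta\bar g-\Delta\bar v=c(\Delta\bar h-\Delta\bar u)+O(\delta\|\Delta\|).
\]
Having positive measure, $E'_\delta$ contains two points on one vertical line. For these, $\Delta\bar u=0$ and $\Delta\bar g,\Delta\bar v>0$. The first relation gives $\Delta\bar h=(1+O(\delta))(\Delta\bar g+\Delta\bar v)$, and the second then gives $c\le1+O(\delta)$. It also contains two points on one horizontal line. For these, $\Delta\bar v=0$ and $\Delta\bar h,\Delta\bar u>0$, and the same reasoning gives $c\ge1-O(\delta)$. Letting $\delta\to0$ yields $c=1$.

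Now fix a small $\delta$, so that $\varphi_1$ is strictly increasing and $S$ is strictly increasing in each argument on the relevant range. If $\bar v>\bar u$, the second equation in \eqref{eq:chords} gives $\bar g>\bar h$, which contradicts the first. The case $\bar v<\bar u$ is excluded in the same way. So $\bar v=\bar u$ on $E_\delta'$. Since $v$ is strictly increasing, $E_\delta'$ meets each vertical line at most once and is null. This contradiction proves (b).
\end{proof}

\begin{lemma}\label{Lem:onesided}
If the noises are one-sided and not a Fr\'echet pair, then $P_1$ is a product measure.
\end{lemma}

\begin{proof}
Let $E=\{(x,y)\in Q\setminus N:\gamma>0\}$. We show that $E$ is null.

\emph{Step 1: $E$ propagates upward and to the right.} Fix $x$ such that the vertical section of $N$ at $x$ is null. Assume also that at no discontinuity point $y$ of $v$ is $k(y,\cdot)$ equal to $x$ on a nondegenerate interval. This second condition excludes only countably many $x$. Let $(x,y_1)\in E$, and put
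\[
y_*=\sup\{y:\ \gamma(x,\cdot)>0\text{ a.e.\ on }(y_1,y)\}.
\]
By right-continuity, $y_*>y_1$. Suppose that $y_*<\infty$. Since $\theta(x,\cdot)$ is bounded on $[y_1,y_*]$, Lemma~\ref{Lem:gap} gives $\delta>0$ with $\gamma,\gamma'\ge\delta$ a.e.\ on $(y_1,y_*)$.

If $v$ is continuous at $y_*$, the monotonicity of $g(x,\cdot)$ gives $\gamma(x,y_*)\ge\delta$. Then $\gamma>0$ just above $y_*$ by right-continuity. If $v$ jumps at $y_*$, use instead that $k(y,u(x)\exp\delta)\le x$ for a.e.\ $y\in(y_1,y_*)$, and hence at $y_*$. By the choice of $x$ we get $k(y_*,u(x)\exp(\delta/2))<x$. This strict inequality persists near $y_*$. So $\gamma'>0$ there, and $\gamma>0$ a.e.\ there by Lemma~\ref{Lem:gap}(a).

Both cases contradict the definition of $y_*$. Hence $(x,y)\in E$ for a.e.\ $y>y_1$. By symmetry, the corresponding statement holds on a.e.\ horizontal line.

\emph{Step 2: $E$ is null.} Suppose not. By Step 1 there are $x_1>x_0$, $y_1>y_0$ and a set $B\subset(x_0,x_1)$ of positive measure such that $E$ contains almost all of $B\times(y_1,\infty)$. By horizontal propagation and Fubini's theorem, $E$ contains almost all of $(x_1,\infty)\times(y_1,\infty)$. The function $g$ is upper semicontinuous because $f$ is continuous, and $u,v$ are right-continuous. Approaching a point from the upper right through $E$ therefore gives, for \emph{all} $x>x_1$ and $y>y_1$,
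\begin{equation}\label{eq:excess}
g(x,y)\ge v(y),\qquad\text{and}\qquad g(x,y)\ge v(y)\exp\delta_1\ \text{ if }|\theta(x,y)|<1.
\end{equation}
Computing $P_t(Y\le y)$ in two ways gives
\begin{equation}\label{eq:marginal}
G(tv(y))=\EE\,G\bigl(t\,g(a(\eta/t),y)\bigr).
\end{equation}
The tail equivalence in Lemma~\ref{Lem:margins} and regular variation give $u(x)\sim x$ as $x\to\infty$. Since $u(a(e)-1)\le e\le u(a(e))$ for large $e$, also $u(a(e))\sim e$. Let $y\to\infty$, and choose rational $t\to0$ with $tv(y)\to1$. Then $a(\eta/t)\to\infty$ and $\theta(a(\eta/t),y)\to-\log\eta$ almost surely. By \eqref{eq:excess}, \eqref{eq:marginal} and Fatou's lemma,
\[
G(1)\ge G(1)+\PP(|\log\eta|<1)\,\bigl(G(\exp\delta_1)-G(1)\bigr)>G(1),
\]
which is impossible.

\emph{Step 3: independence.} We now have $g\le v$ a.e.\ on $Q$. So for a.e.\ $x>x_0$, the variable $f(x,\varepsilon)$, which takes values in the support of $Y$, stochastically dominates $b(\varepsilon)$. Thus $f(x,\cdot)\ge b$, and by continuity this holds for every $x$ in the support of $X$. But $f(X,\varepsilon)\eqd b(\varepsilon)$ under $P_1$. Hence $f(X,\varepsilon)=b(\varepsilon)$ almost surely, and this variable is independent of $X$.
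\end{proof}

It remains to assemble the conclusions for the different values of $z$.

\begin{proof}[Proof of Proposition~\ref{Pro:key}]
By Lemma~\ref{Lem:margins}, $f(0,1,0)=k(0,1,0)=0$. Continuity and homogeneity then give a constant $L$ such that
\[
|f(z,r,0)|\le L\|z\|+r/2,\qquad|k(z,r,0)|\le L\|z\|+r/2\qquad\text{for all $z$ and all }r\ge0.
\]
Define
\[
\tilde f(z,e)=f(z,2L\|z\|,e),\qquad\tilde k(z,e)=k(z,2L\|z\|,e).
\]
These functions are continuous and have Properties 1--3. They have Property 4 because $r\mapsto\|z+rw\|$ is eventually affine with nonnegative slope.

Take any $z$ as at the start of the supplement. By Lemmas~\ref{Lem:twosided}, \ref{Lem:frechet} and \ref{Lem:onesided}, $P_1$ is a product measure. As in Lemma~\ref{Lem:unique}, it follows that $f(z,x,\cdot)$ is the same for all real $x\ge x_0$, and that $k(z,y,\cdot)$ is the same for all real $y\ge y_0$. Either $y_0=-\infty$, or $\varepsilon$ is one-sided and $y_0=f(z,x_0^+,0)$. In both cases $y_0^+\le L\|z\|+x_0^+/2$. Symmetrically, $x_0^+\le L\|z\|+y_0^+/2$. Hence $x_0,y_0\le2L\|z\|$.

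Consequently $f(z,x,\cdot)=\tilde f(z,\cdot)$ and $k(z,y,\cdot)=\tilde k(z,\cdot)$ for almost every $(z,x,y)$ under the law of $\bW$. By continuity, both identities hold on all of $\supp\bW$.
\end{proof}

\end{document}
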